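\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Delayed Impulsive Stabilization by Periodic Event Triggering:\\ A Short Proof of a Theorem of Zhang and Braverman}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Zhang and Braverman on discrete-time systems with delayed impulsive control. In their scheme, a Lyapunov function is compared with the threshold $a(1-b)^k$ every $\Delta$ steps, and each event produces an impulse $\Gamma$ steps later. The function is assumed to grow by a factor of at most $c\geq1$ per uncontrolled step, and to be multiplied by at most $\rho$ from an event to the step after its impulse. If $\rho c^{\Delta}\leq(1-b)^{\Delta+\Gamma+1}$, then the origin is asymptotically stable, and events are at least $\Gamma+2$ steps apart along solutions that start below the threshold. The proof consists of one induction and the multiplication of two inequalities. It loses none of the original estimates, and two scalar examples show that its overshoot constant and exponent cannot be improved in general.
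\end{abstract}

\section{Introduction}

An impulsive controller acts on a discrete-time system at isolated moments and leaves the input at zero the rest of the time. When these moments are selected by a test on the measured state, the controller is called \emph{event-triggered} (see \citet{HJT} for an introduction to event triggering). The moment at which the test calls for action is an \emph{event time}, and the moment at which the input is applied is an \emph{impulse time}. With communication delays the two differ, and the state can keep growing in between.

Event-triggered impulsive schemes in discrete time were developed for delay systems by \citet{LHSH} and for coupled neural networks by \citet{LFLRH}. Actuation delays and periodic event detection were treated in continuous time by \citet{ZBcont}, and then in discrete time by \citet{ZB}. The main theorem of the latter paper gives one inequality between the parameters which, under a Lyapunov assumption, yields asymptotic stability and a lower bound on the inter-event times of solutions starting below the threshold. Its proof, the only one we know of, first locates the last crossing of the threshold before each event. It then obtains attractivity by estimates on three kinds of time intervals. For stability, it computes the real time at which an open-loop growth curve meets the threshold, and estimates three time ranges again, with subcases according to the position of that intersection.

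The closest related arguments concern other systems. In \citet[proof of Theorem~2]{ZBG}, on discrete-time delay systems, and in \citet[Lemma~2]{ASZ}, on continuous-time networks, stability is deduced from a growing bound and a decaying bound that both hold for all times. Each of these proofs still solves for the time at which the two bounds cross. Behind them is the known principle that uniform attractivity, together with continuous dependence at the equilibrium, implies stability (see, e.g., \citet[Proposition~2.10]{MW} and the discussion there).

In this paper we prove the theorem of \citet{ZB}, with the same hypotheses and conclusions, without locating any crossing or intersection. Two observations make this possible. First, the bound that holds between samples also holds at the event time itself, because the Lyapunov function was on or below the threshold at most one sampling period earlier. A single induction therefore gives both the decaying bound and the separation of events. Second, the growing bound multiplied by a high power of the decaying bound is small in the initial state and also tends to zero in time. One inequality therefore gives both stability and attractivity.

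Some ingredients are borrowed. That the Lyapunov function is on or below the threshold after each impulse is also the key fact in \citet{ZB}, and our time $\ell$ is a variant of the time $\bar k$ used there on one of the three kinds of intervals. The use of two bounds valid for all times follows \citet{ZBG} and \citet{ASZ}. Multiplying them is the standard device of bounding a minimum by a weighted geometric mean. No result from any of these papers is invoked in the proof.

Section~\ref{Sec2} recalls the system and the trigger, and Section~\ref{Sec3} contains the proof. Section~\ref{Sec4} examines the sharpness of the estimates, and Section~\ref{Sec5} concludes.

\medskip
\noindent\textbf{Notation.} We write $\mathbb{N}=\{1,2,\dots\}$, $\mathbb{Z}^+=\mathbb{N}\cup\{0\}$ and $\mathbb{R}^+=[0,\infty)$. Time intervals consist of integers, and $\|\cdot\|$ is the Euclidean norm. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\mathbb{R}^+\to\mathbb{R}^+$ that vanish at $0$. For $\beta\in\mathcal{K}$ and $a>0$, the ball $\mathcal{B}(\beta^{-1}(a))$ is the set $\{x\in\mathbb{R}^n:\beta(\|x\|)<a\}$. The $j$th iterate of a map $g$ is $g^j$, with $g^0$ the identity, and $\inf\emptyset=\infty$.

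\section{Problem Formulation}\label{Sec2}

The setting is that of \citet{ZB}. The plant is
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k)),\qquad x(0)=x_0,\qquad k\in\mathbb{Z}^+,
\end{equation}
where $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ and $f(0,0)=0$. Fix a delay $\Gamma\in\mathbb{Z}^+$ and a feedback law $\mathbf{k}:\mathbb{R}^n\to\mathbb{R}^m$ with $\mathbf{k}(0)=0$. The state measured at an event time $k_i$ determines the input at the impulse time $k_i+\Gamma$:
\begin{equation}\label{pulse}
u(k_i+\Gamma)=\mathbf{k}(x(k_i)),\qquad u(k)=0\ \text{ at all other times}.
\end{equation}
With $g(x)=f(x,0)$, equations \eqref{sys} and \eqref{pulse} give the closed loop
\begin{equation}\label{CLsys}
x(k+1)=\begin{cases}
f\big(x(k),\mathbf{k}(x(k_i))\big), & \text{if } k=k_i+\Gamma \text{ for some } i\in\mathbb{N},\\
g(x(k)), & \text{otherwise}.
\end{cases}
\end{equation}

\begin{definition}[Stability]
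We call the trivial solution of \eqref{CLsys} \emph{stable} if for each $\varepsilon>0$ all solutions with $\|x_0\|$ small enough satisfy $\|x(k)\|<\varepsilon$ for every $k\in\mathbb{Z}^+$. We call it \emph{asymptotically stable} if, in addition, all solutions starting in some neighborhood of the origin tend to zero.
\end{definition}

\begin{assumption}\label{Ass}
A function $V:\mathbb{R}^n\to\mathbb{R}^+$, functions $\alpha,\beta\in\mathcal{K}$, and numbers $c\geq1$ and $\rho>0$ are given, and for all $x\in\mathbb{R}^n$
\begin{itemize}
\item[(A1)] $\alpha(\|x\|)\leq V(x)\leq\beta(\|x\|)$;
\item[(A2)] $V(g(x))\leq cV(x)$;
\item[(A3)] $V\big(f(g^{\Gamma}(x),\mathbf{k}(x))\big)\leq\rho V(x)$.
\end{itemize}
\end{assumption}

Let $a>0$, $0<b<1$ and $\Delta\in\mathbb{N}$. The \emph{sampling times} are the elements of $\Delta\mathbb{N}=\{\Delta,2\Delta,\dots\}$, and the event times are
\begin{equation}\label{trigger}
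\begin{aligned}
k_1&=\inf\{t\in\Delta\mathbb{N}: V(x(t))>a(1-b)^t\},\\
k_{i+1}&=\inf\{t\in\Delta\mathbb{N}: t>k_i+\Gamma,\ V(x(t))>a(1-b)^t\},\qquad i\in\mathbb{N}.
\end{aligned}
\end{equation}
The value $\infty$ means that no further event occurs.

\begin{remark}\label{free}
By \eqref{trigger}, each event comes after the impulse of the preceding event. Hence $[k_i,k_i+\Gamma)$ contains no impulse time, so $x(k_i+\Gamma)=g^\Gamma(x(k_i))$, and (A3) gives $V(x(k_i+\Gamma+1))\leq\rho V(x(k_i))$ for every finite $k_i$.
\end{remark}

\section{Main result}\label{Sec3}

We now state and prove Theorem~3.1 of \citet{ZB}.

\begin{theorem}[Zhang and Braverman]\label{Th1}
Let Assumption~\ref{Ass} hold, let the event times be given by \eqref{trigger}, and let
\begin{equation}\label{condition}
\frac{\rho c^{\Delta}}{(1-b)^{\Delta+\Gamma+1}}\leq1 .
\end{equation}
Then the trivial solution of \eqref{CLsys} is asymptotically stable. Every solution with $x_0\in\mathcal{B}(\beta^{-1}(a))$ tends to zero and satisfies $k_{i+1}-k_i\geq\Gamma+2$ for every finite event time $k_i$.
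\end{theorem}

\begin{proof}
Let $x_0\in\mathcal{B}(\beta^{-1}(a))$, and put
\[
q=1-b,\qquad \lambda=\frac cq>1,\qquad w(k)=\frac{V(x(k))}{aq^k},\qquad s_0=0,\qquad s_i=k_i+\Gamma+1\quad(i\in\mathbb{N}).
\]
Then $w(0)<1$, and trigger \eqref{trigger} tests whether $w>1$. Condition \eqref{condition} reads $\rho q^{-\Gamma-1}\leq\lambda^{-\Delta}$, so (A2) and Remark~\ref{free} give
\begin{equation}\label{rules}
\begin{aligned}
w(k+1)&\leq\lambda w(k) &&\text{if $k$ is not an impulse time},\\
w(s_i)&\leq\lambda^{-\Delta}w(k_i) &&\text{if $k_i<\infty$}.
\end{aligned}
\end{equation}

Suppose that $s_i<\infty$ and $w(s_i)\leq1$, as is the case for $i=0$. Then $s_i$ is not an event time, so $k_{i+1}>s_i$; for $i\geq1$ this is the asserted inter-event bound. Given a time $k\in(s_i,k_{i+1}]$, let $\ell$ be the larger of $s_i$ and the last multiple of $\Delta$ strictly before $k$. Then $k-\ell\leq\Delta$. Also $w(\ell)\leq1$, since $\ell$ is either $s_i$ or a sampling time in $(s_i,k_{i+1})$. As $[s_i,k_{i+1}+\Gamma)$ contains no impulse time, \eqref{rules} yields
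\[
w\leq\lambda^{\Delta}\ \text{ on } [s_i,k_{i+1}],\qquad\text{and hence}\qquad w\leq\lambda^{\Delta+\Gamma}\ \text{ on } [s_i,s_{i+1}).
\]
If $k_{i+1}<\infty$, it also yields $w(s_{i+1})\leq\lambda^{-\Delta}\lambda^{\Delta}=1$. By induction, these conclusions hold for every finite $s_i$.

The intervals $[s_i,s_{i+1})$ cover $\mathbb{Z}^+$, so $w(k)\leq\lambda^{\Delta+\Gamma}$ for all $k$. Moreover $w(k)\leq\lambda^kw(0)$, because by \eqref{rules} each value of $w$ after $w(0)$ is at most $\lambda$ times an earlier one. With $M=a\lambda^{\Delta+\Gamma}$, these two bounds say that
\begin{equation}\label{two}
V(x(k))\leq Mq^k\qquad\text{and}\qquad V(x(k))\leq c^kV(x_0).
\end{equation}
Choose $p\in\mathbb{N}$ with $cq^p<1$. Multiplying the $p$th power of the first bound by the second and using (A1), we obtain
\begin{equation}\label{final}
\alpha(\|x(k)\|)^{p+1}\leq M^p\,(cq^p)^k\,\beta(\|x_0\|)\qquad\text{for all } k\in\mathbb{Z}^+ .
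\end{equation}
The right side tends to zero as $k\to\infty$, so $x(k)\to0$. Since $M$ and $p$ do not depend on $x_0$, it is also less than $\alpha(\varepsilon)^{p+1}$ for all $k$ once $\|x_0\|$ is small enough, which proves stability.
\end{proof}

\begin{remark}
The quantitative estimates in the original proof are retained. The first bound in \eqref{two} is inequality (16) of \citet{ZB}. The multiplication works for every real $p\geq0$, and the choice $cq^p=1$ gives
\begin{equation}\label{holder}
V(x(k))\leq a\lambda^{(\Delta+\Gamma)(1-\theta)}\left(\frac{V(x_0)}{a}\right)^{\theta},\qquad \theta=\frac1{p+1}=\frac{\ln(1/q)}{\ln\lambda}.
\end{equation}
This implies inequality (22) of that paper, which has the same exponent $\theta$ and the larger constant $a\lambda^{\Delta+\Gamma}$.
\end{remark}

\begin{remark}
The restriction on $x_0$ entered only through $w(0)\leq1$, and it is not needed for convergence. For arbitrary $x_0\in\mathbb{R}^n$, put $\mu=\max\{1,w(0)\}$ and run the induction with the hypothesis $w(s_i)\leq\mu$, omitting the claim $k_{i+1}>s_i$. Then $w(\ell)\leq\mu$, each subsequent bound in the induction is multiplied by $\mu$, and $V(x(k))\leq\mu Mq^k$ follows. Thus, under Assumption~\ref{Ass} and condition \eqref{condition}, every solution tends to zero.
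\end{remark}

\section{Examples}\label{Sec4}

Both examples use the notation of the proof and the scalar system
\begin{equation}\label{scalar}
x(k+1)=cx(k)+u(k),\qquad \mathbf{k}(x)=(\rho-c^{\Gamma+1})x,\qquad V(x)=|x|.
\end{equation}
Here (A1)--(A3) hold with equality, with $\alpha(r)=\beta(r)=r$.

\begin{example}
Let $x_0>a\lambda^{-\Delta}$ in \eqref{scalar}, and denote the left side of \eqref{condition} by $\kappa$.
\end{example}

The first sample triggers an event, so $k_1=\Delta$ and
\[
w(\Delta+\Gamma)=\lambda^{\Delta+\Gamma}\,\frac{x_0}{a},\qquad w(s_1)=\kappa\,\frac{x_0}{a}.
\]
Letting $x_0$ increase to $a$ shows that the constant $M$ in \eqref{two} cannot be lowered.

Suppose further that $\Delta$ divides $\Gamma+1$. Then $s_1$ is a sampling time, and $k_2-k_1=\Gamma+1$ whenever $\kappa x_0>a$. This happens for some $x_0<a$ if $\kappa>1$, and for all large $x_0$ whatever the value of $\kappa$. For such $\Delta$ and $\Gamma$, the inter-event bound can therefore fail if either \eqref{condition} or the restriction on $x_0$ is removed.

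\begin{example}
Assume \eqref{condition}, and let $x_0=a\lambda^{-N}$ in \eqref{scalar}, where $N\in\mathbb{N}$.
\end{example}

The uncontrolled solution has $w(k)=\lambda^{k-N}\leq1$ for $k\leq N$, so no event occurs up to time $N$, and
\[
x(N)=c^Nx_0=aq^N=a\left(\frac{x_0}{a}\right)^{\theta}.
\]
Letting $N\to\infty$ shows that the exponent $\theta$ in \eqref{holder} cannot be increased, even at the cost of a larger constant. In particular, if $c>1$, no bound $V(x(k))\leq CV(x_0)$ holds for all $k$ and all small $x_0$. This explains why a power appears in \eqref{final}.

\section{Conclusions}\label{Sec5}

After division by the threshold, the hypotheses of Zhang and Braverman give the two scalar inequalities \eqref{rules}. For solutions that start below the threshold, one induction then bounds the overshoot and separates the events, and one multiplication gives stability and attractivity together. The zero initial state and solutions with finitely many events need no separate treatment. The last step uses only (A1) and the bounds \eqref{two}, so it is available for any other triggering scheme that satisfies them.

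\begin{thebibliography}{9}

\bibitem[Astri et~al.(2026)]{ASZ}
Astri, E., Saleem, H., \& Zhang, K. (2026). Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions. arXiv:2608.24074.

\bibitem[Heemels et~al.(2012)]{HJT}
Heemels, W.P.M.H., Johansson, K.H., \& Tabuada, P. (2012). An introduction to event-triggered and self-triggered control. In \emph{51st IEEE Conference on Decision and Control} (pp.~3270--3285).

\bibitem[Li et~al.(2020)]{LFLRH}
Li, H., Fang, J., Li, X., Rutkowski, L., \& Huang, T. (2020). Event-triggered impulsive synchronization of discrete-time coupled neural networks with stochastic perturbations and multiple delays. \emph{Neural Networks}, 132, 447--460.

\bibitem[Liu et~al.(2019)]{LHSH}
Liu, B., Hill, D.J., Sun, Z., \& Huang, J. (2019). Event-triggered control via impulses for exponential stabilization of discrete-time delayed systems and networks. \emph{International Journal of Robust and Nonlinear Control}, 29, 1613--1638.

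\bibitem[Mironchenko and Wirth(2016)]{MW}
Mironchenko, A., \& Wirth, F.R. (2016). Non-coercive Lyapunov functions for infinite-dimensional systems. arXiv:1612.06575.

\bibitem[Zhang and Braverman(2023a)]{ZBcont}
Zhang, K., \& Braverman, E. (2023a). Event-triggered impulsive control for nonlinear systems with actuation delays. \emph{IEEE Transactions on Automatic Control}, 68, 540--547.

\bibitem[Zhang and Braverman(2023b)]{ZB}
Zhang, K., \& Braverman, E. (2023b). Delayed impulsive stabilization of discrete-time systems: A periodic event-triggering algorithm. arXiv:2304.12976.

\bibitem[Zhang et~al.(2022)]{ZBG}
Zhang, K., Braverman, E., \& Gharesifard, B. (2022). Event-triggered control for discrete-time delay systems. arXiv:2209.07560.

\end{thebibliography}

\end{document}
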